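\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cin}{D_{\mathrm{in}}}
\newcommand{\Cout}{D_{\mathrm{out}}}
\newcommand{\rhoin}{\rho_{\mathrm{in}}}
\newcommand{\rhoout}{\rho_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Slowest Head Cannot Cancel: \\ An Elementary Proof of the Structure Theorem \\ for Equivariant Multi-head Self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \^Ong and B\"okman that characterizes the
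equivariant layers of multi-head self-attention (MHSA). When the input is scaled up,
each head approaches hard attention at an exponential rate, namely the gap between
its two highest scores. With three or more tokens, one input gives all distinct heads
different gaps, and then nothing can cancel the slowest head. This single real limit
replaces the higher derivatives, Eulerian polynomials and Vandermonde argument of the
original proof, and it needs no continuation to the complex plane. We also give a
complete proof of the accompanying lower bound on the number of equivariant
architectures, in which one explicit polynomial per architecture type does the work.
\end{abstract}

\section{Introduction}

Many learning tasks come with a symmetry, and one would like to know which weights
make a network respect it. For a layer of multi-head self-attention (MHSA),
\citet{ong2026} found the answer. After heads with equal QK matrices are merged, the
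layer is equivariant exactly when the group permutes the heads that remain. They
deduced that a very large number of equivariant architectures can be needed to express
all the equivariant functions of one unconstrained layer.

Both results rest on the fact that heads with different QK matrices cannot cancel one
another. The original proof feeds the layer a sequence with only two distinct tokens,
which turns each head into a sigmoid. It then differentiates to all orders, shows by
Eulerian polynomials and the rational root theorem that no Taylor coefficient of the
sigmoid vanishes, and separates the resulting tensor identities by a Vandermonde
argument. The shortest alternative we know is that of \citet{kim2026}, stated for
sequences of length three. It makes the same reduction, and proves a separate
independence lemma for the sigmoids by continuing them to the complex plane.

In this paper we skip the reduction to sigmoids. We place the tokens along a line, make
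the last step longer than the others, and scale the whole input. Each head then settles
on one end of the line, and no two heads do so at the same speed. Reading off the slowest
one proves the structure theorem (Theorem~\ref{thm:structure}). The argument takes no
derivatives and uses no analyticity. It even remains valid when the exponential in the
softmax is replaced by the step function $e^{\lfloor s\rfloor}$.

We then prove the lower bound (Theorem~\ref{thm:count}). Here \citet{chen2026} have
already avoided the equivariant vector bundles of the original proof, while quoting the
non-cancellation of heads from \citet{ong2026}. We follow their plan and trim it further.
The proofs of both theorems are in Appendices~\ref{app:structure} and~\ref{app:count},
and they use no result from the literature.

\section{Preliminaries: Heads and Group Actions}

\textit{\textbf{Attention.}} The input is a sequence $x=(x_1,\dots,x_L)$ of tokens in
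$\R^{\Cin}$, where $L$ is fixed. For $m\in\R^{\Cin\times\Cin}$, put
\begin{equation}\label{eq:head}
  A_m(x)_i := \frac{\sum_{j=1}^L \exp(x_i^\top m x_j)\,x_j}{\sum_{j=1}^L \exp(x_i^\top m x_j)} .
\end{equation}
A layer with $H$ heads of dimension $d$ has weights
$W_q^{(h)},W_k^{(h)},W_v^{(h)}\in\R^{d\times\Cin}$ and $W_o^{(h)}\in\R^{\Cout\times d}$.
Its QK and OV matrices $M_h:=W_q^{(h)\top}W_k^{(h)}$ and $R_h:=W_o^{(h)}W_v^{(h)}$ can be
any matrices of rank at most $d$. The layer computes
\begin{equation}\label{eq:layer}
  T(x)_i=\sum_{h=1}^H R_hA_{M_h}(x)_i=\sum_m R(m)A_m(x)_i,
  \qquad\text{where}\quad R(m):=\sum_{h:\,M_h=m}R_h .
\end{equation}
An empty sum is zero, so the total OV matrix $R(m)$ vanishes for all but finitely many $m$.

\medskip\noindent
\textit{\textbf{Equivariance.}} Throughout, $G$ is an arbitrary group with orthogonal
representations $\rhoin$ on $\R^{\Cin}$ and $\rhoout$ on $\R^{\Cout}$. It acts on a
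sequence token by token. The layer is \emph{equivariant at token $i$} if
$T(\rhoin(g)x)_i=\rhoout(g)T(x)_i$ for all $x$ and all $g\in G$.

\section{The Structure Theorem via Score Margins}

\begin{theorem}[{\citealp[Theorem~1]{ong2026}}]\label{thm:structure}
Let $L\ge3$. For every MHSA layer $T$, these conditions are equivalent:
\begin{itemize}
  \setlength{\itemsep}{0pt}
  \item[(1)] $T$ is equivariant at some token.
  \item[(2)] $T$ is equivariant at every token.
  \item[(3)] $R\big(\rhoin(g)\,m\,\rhoin(g)^{-1}\big)=\rhoout(g)\,R(m)\,\rhoin(g)^{-1}$
  for every $g\in G$ and every $m\in\R^{\Cin\times\Cin}$.
\end{itemize}
\end{theorem}

Nothing is assumed about the weights: QK matrices may coincide or vanish, and OV matrices
may sum to zero. Under (3), conjugation preserves the finite set $\{m:R(m)\neq0\}$. This
is the action on head clusters described by \citet{ong2026}.

The proof is in Appendix~\ref{app:structure}. Its one tool is the \emph{margin} of a head
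$m$, the difference between the largest and the second largest of the scores
$x_1^\top m x_j$. The next two examples show how margins are used and why three tokens
are needed.

\begin{example}
Take scalar tokens $x=(1,2,5)$. The heads $m=-1,-2,1$ have margins $1,2,3$. For any
coefficients $a,b,c$, as $t\to\infty$,
\[
  t^{-1/2}\big(aA_{-1}+bA_{-2}+cA_{1}\big)(t^{1/2}x)_1=(a+b+5c)+e^{-t}\big(a+o(1)\big).
\]
So the combination can vanish only if $a=0$. The uneven spacing matters: for $x=(1,2,3)$,
the heads $1$ and $-1$ would have equal margins.
\end{example}

\begin{example}
For $L=2$ there is only one spacing, so $m$ and $-m$ always have equal margins. They do
cancel: $A_m+A_{-m}=2A_0$, as \citet{chen2026} also note. The scalar layer with heads
$(M_h,R_h)=(1,1),(-1,1),(0,-2)$ is therefore zero, hence equivariant. It violates (3) when
$G=\{\pm1\}$ acts trivially on the input and by sign on the output.
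\end{example}

\section{A Lower Bound via Separating Polynomials}

Now let $\Cin=\Cout=D$ and $\rhoin=\rhoout=\rho$, and fix $H$ and $d$. The following
notions are those of \citet{ong2026}.

\begin{definition}
A \textbf{model} is a polynomial map $\beta$ from some $\R^P$ to the weights of a layer
with $H$ heads of dimension $d$. A family of models is \textbf{$G$-complete} if the
functions realized by its members are exactly the equivariant functions that such layers
can compute.

A subrepresentation $U\subset\R^D$ is \textbf{$d$-maximal} if $0<\dim U\le d$ and no
subrepresentation of dimension at most $d$ strictly contains it. We write $c_{G,d}(\rho)$
for the number of isomorphism classes of $d$-maximal subrepresentations.
\end{definition}

\begin{theorem}\label{thm:count}
Let $L\ge3$ and $c=c_{G,d}(\rho)$. The number of models in a $G$-complete family is at least
\[
  \binom{c^2+H-1}{H}\;\ge\;\frac{c^{2H}}{H!}.
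\]
\end{theorem}

For finite $G$, the right-hand bound is Theorem~2 of \citet{ong2026}, whose proof has the
same standing assumptions of orthogonality and $L\ge3$. The left-hand bound is due to
\citet{chen2026}. The proof in Appendix~\ref{app:count} does not need $G$ to be finite.
It writes down $c^{2H}$ polynomials, each nonzero at some equivariant layer, such that no
two are nonzero at the same equivariant layer.

\begin{example}
Let $G=D_4$ act by $C$ copies of its regular representation, with $H=8$ and $d=C$. There
are four irreducible representations of dimension one and one of dimension two. Each
solution of $n_1+n_2+n_3+n_4+2n_5=C$ in nonnegative integers gives a different class of
$C$-dimensional, hence $d$-maximal, subrepresentations. Thus $c=\Omega(C^4)$, and we
recover the count $\Omega(C^{64})$ of \citet{ong2026}.
\end{example}

\section{Summary \& Limitations}

Distinct heads can be made to saturate at distinct speeds, and the structure theorem
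follows from this alone. That argument is the main contribution. Our changes to the
counting argument of \citet{chen2026} are smaller.

\textit{Scope.} Like the original theorems, our statements concern one layer and exact
equivariance on all inputs. The proof looks at exponentially small terms at large inputs,
so we do not expect it to give good bounds for approximate equivariance.

\subsection*{AI use statement}
This paper, including its proofs, was written by a language model. The proofs have not
been machine-checked.

\begin{thebibliography}{99}

\bibitem[Chen and Wang(2026)]{chen2026}
Yihang Chen and Jiahe Wang.
Equivariance and minimum head counts in looped self-attention.
arXiv:2612.43344, 2026.

\bibitem[Fefferman and Markel(1993)]{fefferman1993}
Charles Fefferman and Scott Markel.
Recovering a feed-forward net from its output.
In \emph{Advances in Neural Information Processing Systems}, pages 335--342, 1993.

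\bibitem[Henry(2026)]{henry2026}
Nathan W. Henry.
Generic fibers and functional dimension of multi-head attention.
ICML workshop paper, 2026.

\bibitem[Kim and Kim(2026)]{kim2026}
Sunyeop Kim and Insung Kim.
Provably learning multi-head attention with queries.
arXiv:2608.03294, 2026.

\bibitem[Konda(2026)]{konda2026}
Pranav Venkata Konda.
Identifiability of LLaMA-style decoders.
arXiv:2612.02679, 2026.

\bibitem[\^Ong and B\"okman(2026)]{ong2026}
T\={\i}kun \^Ong and Georg B\"okman.
Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention.
arXiv:2608.30417, 2026.

\bibitem[Sarangi et~al.(2026)]{sarangi2026}
Soutrik Sarangi, Yonatan Sverdlov, Adir Dayan, Haggai Maron, and Nadav Dym.
Finite probes suffice: Identifiability and universality for weight-space learning.
arXiv:2609.33901, 2026.

\bibitem[Shahverdi et~al.(2026)]{shahverdi2026}
Vahid Shahverdi, Giovanni Luca Marchetti, Georg B\"okman, and Kathl\'en Kohn.
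Identifiable equivariant networks are layerwise equivariant.
arXiv:2601.21645, 2026.

\bibitem[Sussmann(1992)]{sussmann1992}
H\'ector J. Sussmann.
Uniqueness of the weights for minimal feedforward nets with a given input-output map.
\emph{Neural Networks}, 5(4):589--593, 1992.

\bibitem[Tran et~al.(2025)]{tran2025}
Viet-Hoang Tran, Thieu N. Vo, An Nguyen The, Tho Tran Huu, Minh-Khoi Nguyen-Nhat,
Thanh Tran, Duy-Tung Pham, and Tan M. Nguyen.
Equivariant neural functional networks for transformers.
In \emph{ICLR}, 2025. arXiv:2410.04209.

\end{thebibliography}

\appendix

\section{Related Work}

\textit{Independence of heads.} The statement of Lemma~\ref{lem:independence} below is
known, and only its proof is offered as new. \citet{tran2025} prove it when the identity
holds for all sequence lengths. For a single length, it appears as Theorem~3 of
\citet{ong2026} and, for $L=3$, as Lemma~A.2 of \citet{kim2026}. Perturbing the query token
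along one generic direction is an idea we share with these two proofs. \citet{konda2026}
treats much richer architectures by showing that partition functions are prime and taking
residues. \citet{henry2026} and \citet{sarangi2026} also prove identifiability results for
MHSA; we have not compared their proofs with ours.

\textit{Poles and asymptotics.} Identifying a network from its complex singularities goes
back at least to \citet{fefferman1993}. Isolating a dominant term is the textbook way to
show that real exponentials are independent, and \citet{sussmann1992} used behavior at
infinity for $\tanh$ networks. It is also standard that the margin governs how fast a
softmax saturates. What we add is an input on which all margins differ.

\textit{From identifiability to equivariance.} \citet{shahverdi2026} develop this passage
in general, and \citet[Section~2]{chen2026} sketch the short form of it that we use.

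\textit{Counting models.} The test layers of Appendix~\ref{app:count}, up to scaling, and
the count by multisets appear in \citet[Section~3.1]{chen2026}. They show that $G$ fixes
every head near a test layer, extend this by analyticity, and compare multiplicities of
irreducible representations. We replace the first two steps by a trace and the third by
Lemma~\ref{lem:maximal}.

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

\subsection{Heads do not cancel}

\begin{lemma}\label{lem:independence}
Let $L\ge3$ and fix $i$. Let $B_m\in\R^{\Cout\times\Cin}$ be zero for all but finitely many
$m$. If $\sum_m B_mA_m(x)_i=0$ for all $x$, then every $B_m$ is zero.
\end{lemma}

\begin{proof}
After relabeling the tokens, we may take $i=1$. Since $A_0(x)_1$ is the mean of the tokens,
it suffices to show that $S:=\{m\neq0: B_m\neq0\}$ is empty. Suppose it is not.

Choose vectors $q,y$ such that the numbers $c_m:=q^\top my$, $m\in S$, are distinct and
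nonzero, and $B_my\neq0$ for $m\in S$. This only asks $(q,y)$ to avoid the zeros of finitely
many nonzero polynomials. For $\theta>0$, take the input
\[
  x_j:=q+(j-1)y\quad(1\le j<L),\qquad x_L:=x_{L-1}+\theta y .
\]
For each $m\in S$, the scores $z_j:=x_1^\top mx_j$ are strictly monotone in $j$. Let $w$ and
$r$ index the largest and the second largest, and let $\gamma_m:=z_w-z_r$ be the margin.
Because $L\ge3$, the first step is $y$ and the last is $\theta y$, so
\[
  (\gamma_m,\;x_r-x_w)=
  \begin{cases}
    (|c_m|,\;y) & \text{if } c_m<0,\\
    (\theta c_m,\;-\theta y) & \text{if } c_m>0.
  \end{cases}
\]
Fix $\theta$ large enough that all the margins are distinct.

Scaling the input by $t^{1/2}$ multiplies the scores by $t$. So for $m\in S$, as $t\to\infty$,
\begin{equation}\label{eq:saturation}
  t^{-1/2}A_m(t^{1/2}x)_1-x_w
  =\frac{\sum_{j\neq w}e^{-t(z_w-z_j)}(x_j-x_w)}{1+\sum_{j\neq w}e^{-t(z_w-z_j)}}
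  =e^{-\gamma_mt}\big(x_r-x_w+o(1)\big),
\end{equation}
while $t^{-1/2}A_0(t^{1/2}x)_1$ is constant. Multiply by $B_m$ and sum over $m$. If $n\in S$
has the smallest margin, the result is
\[
  0=b+e^{-\gamma_nt}\big(v+o(1)\big),
\]
where $b$ is a constant vector and $v$ is $B_ny$ or $-\theta B_ny$. Letting $t\to\infty$
gives first $b=0$ and then $v=0$. This contradicts $B_ny\neq0$.
\end{proof}

\subsection{The equivalence}

From now on we write $g$ for both $\rhoin(g)$ and $\rhoout(g)$. By orthogonality,
$(gx_i)^\top(gmg^{-1})(gx_j)=x_i^\top mx_j$, and hence $A_{gmg^{-1}}(gx)_i=gA_m(x)_i$.
Reindexing the sum for $T(gx)_i$ in Eq.~\eqref{eq:layer} by $m\mapsto gmg^{-1}$ gives
\[
  T(gx)_i-gT(x)_i=\sum_m\big[R(gmg^{-1})\,g-g\,R(m)\big]A_m(x)_i .
\]
Condition (3) says that all the brackets vanish, so it implies (2), which implies (1).
If (1) holds, the brackets vanish by Lemma~\ref{lem:independence}, which is (3). \qed

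\medskip\noindent
\textit{Remark.} Replace $\exp$ in Eq.~\eqref{eq:head} by any function $\phi>0$, continuous
or not, with $\log\phi(s)=s+o(|s|)$ as $|s|\to\infty$. The factors $e^{-t(z_w-z_j)}$ in
Eq.~\eqref{eq:saturation} become $\phi(tz_j)/\phi(tz_w)=e^{-t(z_w-z_j)+o(t)}$. The same term
dominates, and no other step uses the form of $\exp$. Both theorems therefore hold for such
$\phi$.

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

\subsection{Step 0: Types and their polynomials}

Fix one $d$-maximal subrepresentation from each of the $c$ classes. A \emph{type} is a list
$\tau=(U_h,U'_h)_{h=1}^H$ of pairs of these representatives, so there are $c^{2H}$ types.
Let $P_U$ be the orthogonal projection onto $U$. For a $D\times D$ matrix $N$, let
$\delta_U(N)$ be the determinant of $P_UN|_U:U\to U$. If it is nonzero, $N$ is injective on
$U$. Define a polynomial in the QK and OV matrices by
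\[
  p_\tau:=\prod_{h<k}\tr(M_h-M_k)\;\prod_{h}\delta_{U_h}(M_h)\,\delta_{U'_h}(R_h).
\]
The \emph{test layer} $T_\tau$ has
\[
  M_h=\frac{h}{\dim U_h}P_{U_h},\qquad R_h=P_{U'_h}.
\]
These matrices have rank at most $d$ and commute with $G$, so $T_\tau$ is an equivariant
layer of the required size. Since $\tr M_h=h$, we have $p_\tau\neq0$ at $T_\tau$.

\subsection{Step 1: An equivariant layer has at most one type}

\begin{lemma}\label{lem:maximal}
Suppose $N$ commutes with $G$, has rank at most $d$, and is injective on a $d$-maximal
subrepresentation $U$. Then $\im N\cong U$.
\end{lemma}

\begin{proof}
Let $Z:=(U\oplus\ker N)^\perp$. The subrepresentation $U\oplus Z$ is a complement of
$\ker N$, so its dimension is $\rank N\le d$. Maximality gives $Z=0$. Thus $N$ maps $U$
isomorphically onto $\im N$.
\end{proof}

\begin{lemma}\label{lem:separate}
If $\tau\neq\tau'$, then $p_\tau p_{\tau'}=0$ at every equivariant layer with $H$ heads of
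dimension $d$.
\end{lemma}

\begin{proof}
Suppose $p_\tau\neq0$ at such a layer. The $M_h$ then have distinct traces, and
$R(M_h)=R_h\neq0$. By Theorem~\ref{thm:structure}, $R(gM_hg^{-1})=gR_hg^{-1}\neq0$, so
$gM_hg^{-1}$ is some $M_k$. Conjugation preserves the trace, so $k=h$. Hence $M_h$ and $R_h$
commute with $G$, and Lemma~\ref{lem:maximal} gives $U_h\cong\im M_h$ and $U'_h\cong\im R_h$.
The matrices of the layer therefore determine $\tau$.
\end{proof}

\subsection{Step 2: Counting models}

Suppose $\beta(\lambda)$ computes the same function as $T_\tau$. By
Lemma~\ref{lem:independence}, applied to the difference, the two layers have the same total
OV matrices $R(m)$. These are nonzero for $H$ distinct $m$, and $\beta(\lambda)$ has only $H$
heads, so its pairs $(M_h,R_h)$ are those of $T_\tau$ in some order. For the corresponding
reordering $\sigma$ of $\tau$, the polynomial $p_\sigma\circ\beta$ is nonzero at $\lambda$.

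Now let $\beta$ belong to a $G$-complete family and realize both $T_\tau$ and $T_{\tau'}$. We
obtain reorderings $\sigma$ of $\tau$ and $\sigma'$ of $\tau'$ such that $p_\sigma\circ\beta$
and $p_{\sigma'}\circ\beta$ are nonzero polynomials. Their product is nonzero somewhere, so
$\sigma=\sigma'$ by Lemma~\ref{lem:separate}. Thus $\tau$ and $\tau'$ agree up to order.

Every test layer must be realized, so the family needs a separate model for each multiset of
$H$ pairs. There are $\binom{c^2+H-1}{H}$ such multisets. Each accounts for at most $H!$ of
the $c^{2H}$ types, which gives the second inequality. \qed

\medskip
The count of irreducible components in \citet{ong2026} follows as well.

\begin{corollary}
The set of tuples $(M_h,R_h)_{h=1}^H$ of matrices of rank at most $d$ that define an
equivariant layer has at least $c^{2H}$ Zariski-irreducible components.
\end{corollary}

\begin{proof}
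Let $\tau\neq\tau'$. By Lemma~\ref{lem:separate}, an irreducible subset lies in the zero set
of $p_\tau$ or in that of $p_{\tau'}$. So it contains at most one of the $c^{2H}$ test layers.
\end{proof}

\end{document}
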